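# Tuning Without the Path: Cross-Validated Ridge Regression at the Cost of One Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching methods tune ridge regression by computing the solution for every candidate parameter. We determine how many matrix-vector products are needed when only the best candidate is wanted. Let the sketch have $m$ rows, with $m$ proportional to the effective dimension, and let $\mu$ measure how sharply the validation loss rises away from its global minimum. There is a threshold at $\mu=m^{-1/2}$, which we locate up to logarithmic factors. Above it, finding the globally best parameter and fitting the model costs as much as a single solve, whatever the number and range of the candidates. Below it, we identify the extra cost up to a constant factor. One algorithm attains both bounds without knowing $\mu$, and it also handles many hyperparameters. The lower bound holds for all randomized algorithms with adaptive sketches, even if they output only the parameter.

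## 1 Introduction

Given training data $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and validation data $\tilde A,\tilde b$, we study the two-level problem
$$
\min_{\lambda\in\Lambda}\ L(\lambda)=\|\tilde Ax_\lambda-\tilde b\|^2,\qquad x_\lambda=\arg\min_x\ \|Ax-b\|^2+\lambda\|x\|^2. \tag{1}
$$
The set $\Lambda\subset[\lambda_{\min},\lambda_{\max}]$ has $T$ elements, and $\beta=\lambda_{\max}/\lambda_{\min}\ge2$. $K$-fold cross-validation is a special case.

The curve $L$ can have many local minima, so solvers with a global guarantee compute every $x_\lambda$ and discard all but one. After one sketch, the IHS-BIN method of Wang and Pilanci [1] does this to accuracy $\epsilon$ with $O(\log\beta\,\log^2(1/\epsilon))$ products with $A^\top A$. For a single $\lambda$, the iterative Hessian sketch (IHS) [2] needs only $O(\log(1/\epsilon))$. We ask how much of this overhead is inherent in tuning.

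The answer depends on the *margin* $\mu$ of the curve, defined in section 3.1. With $m$ sketch rows, the optimal number of products is
$$
\Theta\Big(\log\frac1\epsilon+\nu\min\{T,\ \nu\log\beta\}\Big),\qquad \nu=\log_+\frac1{\mu\sqrt m}, \tag{2}
$$
outside a polylogarithmic window around $\mu=m^{-1/2}$. Here $\log_+=\max\{\log,0\}$. Theorem 5 is the precise statement. The bound is attained by IHS with lower confidence bounds (IHS-LCB), which Table 1 compares with earlier solvers.

| Method | Products to select $\lambda$ and fit |
|---|---|
| Shifted conjugate gradient [4] | $O(\sqrt\kappa\log(1/\epsilon))$ |
| One sketched solve per $\lambda$ [2, 3] | $O(T\log(1/\epsilon))$ |
| IHS-BIN [1] | $O(\log\beta\,\log^2(1/\epsilon))$ |
| IHS-LCB, $\mu\gg m^{-1/2}$ | $O(\log(1/\epsilon))$, optimal |
| IHS-LCB, $\mu\ll m^{-1/2}$ | $O(\log(1/\epsilon)+\nu\min\{T,\nu\log\beta\})$, optimal |

*Table 1. Cost of solving (1). Here $\kappa$ is the condition number of $A^\top A+\lambda_{\min}I$.*

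The saving arises because a sketch that gives each solution only to constant accuracy still gives each validation loss to accuracy about $m^{-1/2}$. Products then shrink this error quadratically near the candidates on which they are spent. IHS-LCB spends them only on candidates that may still be optimal.

Section 2 reviews earlier work. Section 3 constructs the estimate of the validation curve, and section 4 presents and analyzes IHS-LCB. Section 5 proves its optimality. Section 6 treats sparse sketches, several hyperparameters and $K$-fold cross-validation.

## 2 Review of existing methods

### 2.1 Path solvers

Shifted conjugate gradient [4] shares one Krylov subspace among all $\lambda$, but general preconditioners destroy this sharing [6]. Randomized block Krylov methods [5] keep it, at the price of wide blocks of products. Meier and Nakatsukasa [3] reuse one sketch to precondition $T$ separate solves. IHS-BIN [1] represents the iterates as polynomials in $\lambda$ on $O(\log\beta)$ subintervals. We use such an expansion only in the analysis.

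### 2.2 Risk estimates from sketches

Rescaling the regularizer is a known way to remove the bias of a sketched inverse [7, 8]. Errors of order $m^{-1/2}$ in bilinear forms of resolvents are familiar from anisotropic local laws [9]. Closest to section 3 is the work of Patil and LeJeune [10], who show asymptotically that small ensembles of sketched estimators determine the risk of unsketched ridge regression.

We need a finite-sample bound that improves as products are made. To obtain it, we correct the sketch on a subspace, as in the projected approximate matrix method [11]. The resulting product of primal and adjoint errors is analogous to adjoint error correction [12].

### 2.3 Local and optimistic search

Hypergradient methods [13] avoid the path, but they find only stationary points, and cross-validation curves need not be quasiconvex [14]. Minimizing a lower confidence bound and counting rounds with a log-determinant are ideas from linear bandits [15].

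### 2.4 Lower bounds

Lacotte and Pilanci [16] find the optimal method for one solve within a class of preconditioned first-order methods. Unrestricted matrix-vector lower bounds for one linear system appear in [17, 18]. We use the hidden Wishart block of [17]. These works do not address parameter selection.

## 3 Sketched validation curve

### 3.1 Setting

We allow general quadratic penalties. Each of $T$ candidates $\theta$ has a known matrix $\Omega_\theta\succeq\lambda_{\min}I$, and ridge regression is the case $\Omega_\lambda=\lambda I$. Put
$$
H=A^\top A,\quad \tilde H=\tilde A^\top\tilde A,\quad \bar H=H+\lambda_{\min}I,\quad M=H+\Omega_\theta .
$$
The solution and its adjoint are
$$
x_\theta=M^{-1}A^\top b,\qquad z_\theta=M^{-1}\tilde A^\top(\tilde Ax_\theta-\tilde b).
$$
The letters $c,C$ denote positive absolute constants. For a small fixed constant $c_0$ and sufficiently large $m$, we assume
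$$
\|b\|,\|\tilde b\|\le1,\qquad \tilde H\preceq\bar H,\qquad d_e:=\operatorname{tr}\big((H+\tilde H)\bar H^{-1}\big)\le c_0m. \tag{3}
$$
If the middle condition holds only up to a constant, we rescale the validation data. There is no assumption on the condition number.

Write $|v|=(v^\top\bar Hv)^{1/2}$, with dual norm $|\cdot|_*$. We will often use
$$
|M^{-1}g|\le|g|_*,\qquad |\tilde Hv|_*\le|v|,\qquad |A^\top u|_*\le\|u\|,\qquad |\tilde A^\top u|_*\le\|u\|.
$$
In particular, $|x_\theta|\le1$ and $|z_\theta|\le2$.

**Access to the data.** An algorithm knows $b$, $\tilde b$ and the candidates. It may make $m$ *row queries*, each returning $u^\top A$ or $u^\top\tilde A$ for a vector $u$ of its choice. A *product* returns $Av$, $Hv$, $\tilde Av$ and $\tilde Hv$. Queries may be adaptive and interleaved, and arithmetic is exact.

**The task.** Let $L_*=\min_\theta L(\theta)$ and $0<\epsilon\le1/2$. The algorithm must output $\hat\theta$ and $\hat x$ with
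$$
L(\hat\theta)\le L_*+\epsilon,\qquad (\hat x-x_{\hat\theta})^\top(H+\Omega_{\hat\theta})(\hat x-x_{\hat\theta})\le\epsilon. \tag{4}
$$

**The margin.** An instance has margin $\mu$ if, for some minimizer $\theta_*$ and every $\theta$,
$$
L(\theta)-L_*+\epsilon\ \ge\ \mu\,\Delta(\theta)^2,\qquad \Delta(\theta)=\max\{|x_\theta-x_{\theta_*}|,\ |z_\theta-z_{\theta_*}|\}. \tag{5}
$$
This permits any number of local minima. Since $\Delta\le4$, every instance has margin $\epsilon/16$.

For ridge regression, section 4.2 shows that $\Delta(\lambda)\le4|\log(\lambda/\lambda_*)|$. Hence a curve with $L(\lambda)-L_*\ge\mu_0\min\{1,\log^2(\lambda/\lambda_*)\}$ has margin $\mu_0/16$.

### 3.2 Corrected sketches

Two row queries give $A^\top b$ and $\tilde A^\top\tilde b$. We then draw five independent sketching matrices $S$, each with $m'=\lfloor(m-2)/5\rfloor$ rows and $N(0,1/m')$ entries. Three give matrices $H_0,H_1,H_2$ of the form $A^\top S^\top SA$. The other two give $\tilde H_0,\tilde H_1$ from $\tilde A$.

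Let $\rho=1/100$. Let $\mathcal E$ be the event that, for all $i$ and $v$,
$$
|(H_i-H)v|_*\le\rho|v|,\qquad |(\tilde H_i-\tilde H)v|_*\le\rho|v|,\qquad \operatorname{tr}(H_i\bar H^{-1})\le m'/8 .
$$
For $\|Z\|\le1$, the bound of [19] states that
$$
\mathbb E\|Z^\top(S^\top S-I)Z\|\le C\big(\|Z\|_F/\sqrt{m'}+\|Z\|_F^2/m'\big).
$$
Apply it to $A\bar H^{-1/2}$ and $\tilde A\bar H^{-1/2}$. Markov's inequality then gives $\Pr(\mathcal E)\ge0.99$ for small $c_0$.

Suppose that products are known on a subspace $V$. Let $\Pi$ be the $\bar H$-orthogonal projector onto the complement of $V$, so that $|\Pi v|$ is the distance from $v$ to $V$. Define
$$
K=M-\Pi^\top H\Pi,\qquad M_i(\tau)=K+\tau\,\Pi^\top H_i\Pi,\qquad \tilde M_i=\tilde H+\Pi^\top(\tilde H_i-\tilde H)\Pi .
$$
These matrices and $\Pi$ can be computed from the sketches, $HV$ and $\tilde HV$. We have
$$
K\succeq(I-\Pi)^\top\bar H(I-\Pi)+\lambda_{\min}\Pi^\top\Pi\succ0 .
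$$
On $\mathcal E$ we also have $M_i(\tau)\succeq(1-\rho)\bar H$ for $\tau\ge1$.

The *pilot vectors* of a candidate are
$$
\bar x=M_0(1)^{-1}A^\top b,\qquad \bar z=M_0(1)^{-1}(\tilde M_0\bar x-\tilde A^\top\tilde b).
$$
With $P=H_0+\lambda_{\min}I$ and $\|v\|_P^2=v^\top Pv$, we estimate their distance to $V$ by
$$
D(\theta)=\max\{\|\Pi\bar x\|_P,\ \|\Pi\bar z\|_P\}.
$$

**Proposition 1.** *On $\mathcal E$, for every $V$ and $\theta$,*
$$
|\bar x-x_\theta|,\ |\bar z-z_\theta|\le D/30,\qquad |\Pi x_\theta|,\ |\Pi z_\theta|\le2D,\qquad D\le3 .
$$

*Proof.* The norms $\|\cdot\|_P$ and $|\cdot|$ agree within a factor $1.01$. Subtracting the defining equations gives
$$
\begin{aligned}
M(\bar x-x_\theta)&=\Pi^\top(H-H_0)\Pi\bar x,\\
M(\bar z-z_\theta)&=\Pi^\top(H-H_0)\Pi\bar z+\Pi^\top(\tilde H_0-\tilde H)\Pi\bar x+\tilde H(\bar x-x_\theta).
\end{aligned}
$$
The two errors are therefore at most $1.01\rho D$ and $3.03\rho D$. The other claims follow from the triangle inequality and $|x_\theta|,|z_\theta|\le2$. ∎

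### 3.3 A sharp estimate of the validation loss

We remove the bias of the sketch by choosing $\tau$. For $i=1,2$, let
$$
\psi_i(\tau)=\tau\Big(1-\frac\tau{m'}\operatorname{tr}\big(\Pi^\top H_i\Pi\,M_i(\tau)^{-1}\big)\Big).
$$
Choose $\tau_i\in\{1,1+1/m,\dots,2\}$ to minimize $|\psi_i(\tau)-1|$. Set $\hat x_i=M_i(\tau_i)^{-1}A^\top b$ and
$$
\hat L(\theta)=\hat x_1^\top\tilde M_1\hat x_2-\tilde b^\top\tilde A(\hat x_1+\hat x_2)+\|\tilde b\|^2 .
$$

We use the Hanson–Wright inequality [20]. For a standard Gaussian vector $g$ and a fixed matrix $Q$, with probability at least $1-2e^{-s}$,
$$
|g^\top Qg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt s+\|Q\|s). \tag{6}
$$

**Lemma 2.** *Fix $V$, $\theta$, a vector $w$, an index $i\in\{1,2\}$ and $1\le s\le m$. On $\mathcal E$ we have $|\hat x_i-x_\theta|\le2|\Pi x_\theta|$. On $\mathcal E$, outside an event of probability $Cme^{-s}$, we also have*
$$
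|w^\top M(\hat x_i-x_\theta)|\le C\sqrt{s/m}\;|\Pi w|\,|\Pi x_\theta| .
$$

*Proof.* Drop the indices $i$ and $\theta$. Put $B=A\Pi$ and $\Sigma=BK^{-1}B^\top$. The Woodbury identity gives
$$
\psi(\tau)=\frac\tau{m'}\operatorname{tr}(I+\tau S\Sigma S^\top)^{-1}.
$$
Thus $\psi$ is 1-Lipschitz and $\psi(1)\le1$. On $\mathcal E$, the trace in the original definition of $\psi$ is at most $m'/4$, so $\psi(2)\ge1$. The chosen $\tau$ therefore satisfies $|\psi(\tau)-1|\le1/m$.

Now fix any grid value $\tau$, and let $\hat x=M_i(\tau)^{-1}A^\top b$. The identity $M_i(\tau)(\hat x-x)=\Pi^\top(H-\tau H_i)\Pi x$ gives $|\hat x-x|\le2|\Pi x|$ on $\mathcal E$. It follows that
$$
\|B\hat x\|,\ \|SB\hat x\|\le4|\Pi x|. \tag{7}
$$
Moreover,
$$
w^\top M(\hat x-x)=(Bw)^\top(I-\tau S^\top S)B\hat x. \tag{8}
$$
We may assume $Bw\ne0$. Set
$$
u=Bw/\|Bw\|,\quad g=Su,\quad S'=S-gu^\top,\quad \alpha=u^\top B\hat x,\quad f=SB\hat x .
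$$
Then (8) equals $\|Bw\|(\alpha-\tau g^\top f)$, and $g\sim N(0,I/m')$ is independent of $S'$.

The equation for $\hat x$ gives $B\hat x=BK^{-1}A^\top b-\tau\Sigma S^\top f$. Substitute this into $f=\alpha g+S'B\hat x$, and put $Q=(I+\tau S'\Sigma S'^\top)^{-1}$. We obtain
$$
f-\alpha Qg=QS'BK^{-1}A^\top b-\tau(g^\top f)\,QS'\Sigma u .
$$
The right side lies in a subspace of dimension at most two that is determined by $S'$.

Condition on $S'$ and apply (6). With probability $1-Ce^{-s}$, the projection of $g$ on that subspace has norm at most $C\sqrt{s/m}$, and
$$
\|g\|\le C,\qquad |g^\top Qg-\operatorname{tr}Q/m'|\le C\sqrt{s/m}.
$$
The matrices $Q$ and $(I+\tau S\Sigma S^\top)^{-1}$ differ by a matrix of rank at most two and norm at most one, so their traces differ by at most two. Together with (7), these bounds give
$$
|\tau g^\top f-\alpha\psi(\tau)|\le C\sqrt{s/m}\,|\Pi x| .
$$
A union bound over the grid covers the chosen $\tau$. Finally, $\|Bw\|\le|\Pi w|$. ∎

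**Proposition 3.** *Fix $V$, $\theta$ and $1\le s\le m$. On $\mathcal E$, outside an event of probability $Cme^{-s}$,*
$$
|\hat L(\theta)-L(\theta)|\le C\sqrt{s/m}\;|\Pi x_\theta|\,\big(|\Pi x_\theta|+|\Pi z_\theta|\big).
$$

*Proof.* Let $e_i=\hat x_i-x_\theta$. Expanding $\hat L$ gives
$$
\hat L-L=z_\theta^\top M(e_1+e_2)+e_1^\top\tilde He_2+(\Pi\hat x_1)^\top(\tilde H_1-\tilde H)\Pi\hat x_2 .
$$
For the first term, use Lemma 2 with $w=z_\theta$.

For the second, condition on $H_1$ and use Lemma 2 with $i=2$ and $w=M^{-1}\tilde He_1$. Here $|w|\le|e_1|\le2|\Pi x_\theta|$.

For the third, condition on $H_1,H_2$ and apply (6) to the independent sketch defining $\tilde H_1$. This bounds it by $C\sqrt{s/m}\,|\Pi\hat x_1||\Pi\hat x_2|$, and $|\Pi\hat x_i|\le3|\Pi x_\theta|$. ∎

## 4 IHS with lower confidence bounds

Propositions 1 and 3 attach a computable error bar to every candidate. Each round of the algorithm makes one product, for the candidate whose loss could be lowest.

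> **Algorithm 1 (IHS-LCB).**
> **Input:** the data, the candidates, $\epsilon$, and a limit $N\ge0$ on the number of rounds.
>
> 1. Form the sketches. Set $V=\{0\}$ and $\gamma=C_1\sqrt{((N+1)\log(2T)+\log m)/m}$.
> 2. Choose $\theta$ minimizing $\hat L(\theta)-\gamma D(\theta)^2$.
> 3. If $2\gamma D(\theta)^2\le\epsilon$, go to step 5.
> 4. If $\dim V=N$, report failure. Otherwise, add to $V$ the pilot vector attaining the maximum in $D(\theta)$, make one product with it, and return to step 2.
> 5. Starting from $x=0$, repeat $x\leftarrow x-(H_0+\Omega_\theta)^{-1}(Mx-A^\top b)$ for $\lceil\log(1/\epsilon)\rceil$ steps.
>
> **Output:** $\theta$ and $x$.

Here $C_1$ is a sufficiently large absolute constant, and ties are broken by a fixed rule.

### 4.1 Convergence analysis

**Theorem 4.** *Assume (3) and $\gamma\le1$. Let the instance have margin $\mu$, and put $\nu'=\log_+(5000\gamma/\mu)$. With probability at least $0.98$, any output of IHS-LCB satisfies (4), and the number $q$ of products made in step 4 obeys the following bounds.*

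*(a) If $\epsilon\ge18\gamma$, step 4 is never reached.*

*(b) For arbitrary penalties, $q\le C(\log(1/\epsilon)+T\nu')$.*

*(c) For ridge penalties, $q\le C(\log(1/\epsilon)+\nu'^2\log\beta)$.*

*In particular, failure is not reported if $N$ exceeds the applicable bound.*

**Remark 1.** If $\mu\ge5000\gamma$, then $\nu'=0$ and the total cost is $O(\log(1/\epsilon))$ products. Part (a), with $N=0$, shows that $m\ge C(d_e+\epsilon^{-2}\log(Tm))$ rows select an $\epsilon$-optimal candidate with no products and no margin assumption. The dependence on $d_e$ and $\epsilon$ is additive.

**Remark 2.** A few near ties do little harm. Suppose that (5) holds with $\mu\ge1600\gamma$ when $\Delta$ is measured to the nearest of $k$ reference candidates. The proof below, with $W_1$ spanned by their $2k$ solutions and adjoints, gives $q\le Ck\log(1/\epsilon)$.

### 4.2 Proof of Theorem 4

**Validity of the error bars.** Condition on $H_0$ and $\tilde H_0$. The pilot vectors use no other sketch, so the current $V$ is determined by the sequence of candidates chosen so far. At most $(2T)^{N+1}$ pairs $(V,\theta)$ can therefore occur.

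Apply Proposition 3 to all these pairs with $s=C((N+1)\log(2T)+\log m)$. Its proof uses only the randomness of $H_1,H_2,\tilde H_1$, and $\gamma\le1$ ensures $s\le m$. By Proposition 1, with probability at least $0.98$, the event $\mathcal E$ holds and
$$
|\hat L(\theta)-L(\theta)|\le\gamma D(\theta)^2
$$
for every candidate in every round. We work on this event.

The candidate chosen in step 2 has a lower confidence bound no larger than that of $\theta_*$. Hence
$$
L(\theta)-L_*\le2\gamma D(\theta)^2. \tag{9}
$$
This proves the first condition in (4). Each iteration in step 5 contracts the $M$-norm error by $\rho/(1-\rho)$, and the initial error is at most one. This proves the second condition. Part (a) follows from $D\le3$.

**Each product forces a determinant to be larger.** From now on, orthogonality and determinants refer to the $\bar H$ inner product. In round $t$, let $\bar y_t$ be the added pilot vector, and let $y_t\in\{x_{\theta_t},z_{\theta_t}\}$ be the vector it approximates. With $\Pi$ the projector before the update, put
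$$
v_t=\Pi\bar y_t/|\Pi\bar y_t|,\qquad y_t'=y_t/|\Pi\bar y_t| .
$$
Proposition 1 gives $v_t=\Pi y_t'+f_t$ with $|f_t|\le1/10$. Since the algorithm did not stop, (9) gives $4\gamma D^2\ge L(\theta_t)-L_*+\epsilon$. Thus
$$
\frac1{|\Pi\bar y_t|}\le4\sqrt{\frac\gamma{L(\theta_t)-L_*+\epsilon}}. \tag{10}
$$

Let $\Gamma_0=I+100\sum_{t\le q}y_t'\otimes y_t'$. Let $\Gamma_t$ be its compression to the orthogonal complement of $v_1,\dots,v_t$. Cramer's rule gives
$$
\det\Gamma_t=\det\Gamma_{t-1}\,\langle v_t,\Gamma_{t-1}^{-1}v_t\rangle .
$$
With $a=10\Pi y_t'$, we have $\Gamma_{t-1}\succeq I+a\otimes a$ and $v_t=a/10+f_t$. By Cauchy–Schwarz,
$$
\langle v_t,\Gamma_{t-1}^{-1}v_t\rangle\le1/100+|f_t|^2\le1/50 .
$$
Since $\det\Gamma_q\ge1$, it follows that $\log\det\Gamma_0\ge q\log50$.

**An upper bound on the determinant.** Let $W_1=\operatorname{span}(x_{\theta_*},z_{\theta_*})$. By (5) and (10),
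$$
|y_t'|\le R_1:=8\sqrt{\gamma/\epsilon},\qquad \operatorname{dist}(y_t',W_1)\le R_2:=4\sqrt{\gamma/\mu}.
$$
Suppose that $W_2\supseteq W_1$ has at most $r$ further dimensions and that $\operatorname{dist}(y_t',W_2)\le1/10$ for all $t$. Apply Fischer's determinant inequality to the blocks $W_1$, $W_2\cap W_1^\perp$ and $W_2^\perp$.

Consider a block of dimension at most $k$ on which the vectors have norm at most $R$. By the arithmetic-geometric mean inequality, it contributes at most
$$
k\log(1+100qR^2/k)\le k\log(1+100R^2)+q
$$
to the log-determinant. The last block contributes at most $q$, because $\log\det(I+X)\le\operatorname{tr}X$. Therefore
$$
(\log50-3)\,q\le2\log(1+100R_1^2)+r\log(1+100R_2^2). \tag{11}
$$

If $\mu\ge1600\gamma$, we take $W_2=W_1$, and both (b) and (c) follow. Otherwise $\nu'\ge1$ and $\log(1+100R_2^2)\le\nu'$. Taking the span of all solutions and adjoints gives $r\le2T$, which proves (b).

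**The ridge case.** Give pairs of vectors the norm $\max\{|\cdot|,|\cdot|\}$. The pair $p_\lambda=(x_\lambda,z_\lambda)$ equals $\mathcal R_\lambda(A^\top b,-\tilde A^\top\tilde b)$, where
$$
\mathcal R_\lambda=\begin{pmatrix}H+\lambda I&0\\-\tilde H&H+\lambda I\end{pmatrix}^{-1}.
$$
Both $\lambda(H+\lambda I)^{-1}$ and $(H+\lambda I)^{-1}\tilde H$ are contractions for $|\cdot|$, so $\|\mathcal R_\lambda\|\le2/\lambda$. In particular, the derivative of $p_\lambda$ in $\log\lambda$ has norm at most four, as claimed in section 3.1.

Choose $O(\log\beta)$ centers $\xi\ge\lambda_{\min}$ such that each candidate satisfies $|\lambda-\xi|\le\xi/4$ for some center. The resolvent identity gives $p_\lambda-p_{\lambda_*}=(\lambda_*-\lambda)\mathcal R_\lambda p_{\lambda_*}$ and
$$
\mathcal R_\lambda=\sum_{j=1}^{k}(\xi-\lambda)^{j-1}\mathcal R_\xi^{\,j}+(\xi-\lambda)^k\mathcal R_\xi^{\,k}\mathcal R_\lambda .
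$$
Let $W_2$ be spanned by $W_1$ and both components of $\mathcal R_\xi^{\,j}p_{\lambda_*}$, for all centers and $j\le k$. Then $x_\lambda$ and $z_\lambda$ lie within $2^{-k}\Delta(\lambda)$ of $W_2$, so $\operatorname{dist}(y_t',W_2)\le2^{-k}R_2$.

Taking $k=\lceil\log_2(10R_2)\rceil$ gives $r\le C\nu'\log\beta$. Now (11) proves (c). ∎

## 5 Optimality of IHS-LCB

Consider the ridge instances that satisfy (3), have margin $\mu$, and have at most $T$ candidates in a range of ratio at most $\beta$. Let $q_*$ be the least number of products with which a randomized algorithm, given $m$ row queries, achieves (4) with probability $2/3$ on each such instance.

**Theorem 5.** *There are constants $\epsilon_0,C_0>0$ with the following property. Let $T,\beta\ge2$, $\epsilon\le\epsilon_0$ and $\epsilon/16\le\mu\le1$. Put $\ell=\log(m\beta T/\epsilon)$. If $m\ge\ell^{C_0}$ and $\mu\sqrt m\notin[\ell^{-C_0},\ell^{C_0}]$, then*
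$$
q_*=\Theta\Big(\log\frac1\epsilon+\nu\min\{T,\nu\log\beta\}\Big),\qquad \nu=\log_+\frac1{\mu\sqrt m}.
$$
*IHS-LCB attains this bound without knowing $\mu$. The second term is necessary even if only $\hat\lambda$ is required.*

**Remark 3.** The choice $\mu=\epsilon/16$ imposes no margin condition. For $\epsilon\le1/m$ and large $T$, the bound is then $\Theta(\log\beta\,\log^2(1/\epsilon))$. Thus IHS-BIN is an optimal tuning method for the flattest validation curves.

For the lower bound, we flatten a validation curve and plant one small dip. A determinant bound will show that an algorithm with few products cannot detect the dip at most candidates.

### 5.1 Gaussian matrices under adaptive queries

In this section, projectors $P_U$ are Euclidean and $\operatorname{vol}(Y)=\det(Y^\top Y)^{1/2}$. Put $n=4m$ and $d=\lfloor c_0m/2\rfloor$, and let $G\in\mathbb R^{n\times d}$ be standard Gaussian. Call $G$ *regular* if its singular values lie in $[\sqrt n/4,3\sqrt n]$. This fails with probability at most $2e^{-n/32}$ [21].

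Consider a deterministic procedure making at most $m$ row queries $u^\top G$ and at most $q\le d/8$ products $(Gv,G^\top Gv)$. Let $V$ be the span of the vectors $v$, and let $U$ be the span of the vectors $u$ and $GV$.

The answers determine $P_UG$. Conditionally on them, $P_{U^\perp}G$ vanishes on $V$ and is a standard Gaussian map from $V^\perp$ to $U^\perp$. This follows by induction and rotation invariance, as in [17]. A row query reveals one row of the hidden block. A product with a new unit vector $v\perp V$ first reveals its column $h=P_{U^\perp}Gv$, and then its row in the direction $h$.

**Lemma 6.** *Write $G=[G_1,G_2]$, where $G_1$ has at least $d/2$ columns. There is a constant $c_1\in(0,1)$ such that the following holds outside an event of probability $2qe^{-cm}$. If $G$ is regular, then every matrix $Y$ with $G_1^\top GY=0$ satisfies*
$$
\operatorname{vol}(P_{V^\perp}Y)\ge c_1^q\operatorname{vol}(Y).
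$$

*Proof.* We may assume that there are exactly $q$ products, with orthonormal vectors $v_t$. We also write $V$ for the matrix with these columns.

At product $t$, the vector $h$ is standard Gaussian in at least $n/2$ dimensions. Once it is revealed, $G^\top Gv_t=a+\|h\|g$, where $a$ is known and $g$ is standard Gaussian on the complement of $v_1,\dots,v_t$.

Let $Z_t$ consist of the vectors that are supported on the coordinates of $G_1$ and orthogonal to $v_1,\dots,v_t$ and to all earlier $G^\top Gv_s$. Its dimension is at least $d/2-2q\ge d/4$. The distance from $G_1^\top Gv_t$ to the span of the earlier $G_1^\top Gv_s$ is at least $\|P_{Z_t}(a+\|h\|g)\|$.

Translating a centered Gaussian cannot increase its mass in a centered ball. Chi-square tail bounds therefore show that this distance is at least $cn$, except with probability $2e^{-cm}$. Hence $\operatorname{vol}(G_1^\top GV)\ge(cn)^q$.

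Since $G_1^\top G$ vanishes on the range of $Y$ and has norm at most $9n$, we get $\operatorname{vol}(P_{Y^\perp}V)\ge(c/9)^q$. Finally,
$$
\operatorname{vol}(P_{V^\perp}Y)=\operatorname{vol}[V,Y]=\operatorname{vol}(Y)\operatorname{vol}(P_{Y^\perp}V).\qquad∎
$$

### 5.2 The training data

Take $r\le d/2$ candidates $\lambda_j=e^{(j-1)\Delta_0}$, with spacing $\Delta_0>0$. Define
$$
A_0=\operatorname{diag}(\sqrt{\lambda_i}),\qquad b_0=r^{-1/2}\mathbf 1,\qquad F_{ij}=r^{-1/2}\frac{\lambda_i}{\lambda_i+\lambda_j}.
$$
The inverse of the Cauchy matrix $[1/(\lambda_i+\lambda_j)]$ has entries $4\lambda_i\lambda_j\pi_i\pi_j/(\lambda_i+\lambda_j)$, where $\pi_i=\prod_{l\ne i}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}$. Comparing a sum with an integral gives
$$
\log|\pi_i|\le\frac2{\Delta_0}\int_0^\infty\log\coth(u/2)\,du=\frac{\pi^2}{2\Delta_0}.
$$
Consequently,
$$
\|F^{-1}\|\le4r^{3/2}e^{\pi^2/\Delta_0}. \tag{12}
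$$

Split $x=(x^{(1)},x^{(2)})$ and $G=[G_1,G_2]$, with $r$ coordinates in the second block. For parameters $\eta,R>0$, put
$$
y(x)=(Rx^{(1)},\,F^{-1}A_0x^{(2)}),\qquad Ax=\Big(\frac\eta{\sqrt n}Gy(x),\ A_0x^{(2)}\Big),\qquad b=(0,b_0).
$$
Each query to $A$ is simulated by one query of the same kind to $G$. Let $y_j=y(x_{\lambda_j})$ and $Y=[y_1,\dots,y_r]$.

**Lemma 7.** *Suppose that $\omega:=9\eta^2\|F^{-1}\|^3\le1/(2\sqrt r)$. For regular $G$, we have $\|y_j^{(2)}-e_j\|\le\omega$ and $\|y_j\|\le20$. If $R$ is large enough, independently of $G$, then the conclusion of Lemma 6 implies*
$$
\operatorname{vol}(P_{V^\perp}Y)\ge c_1^q\,2^{-r-1}. \tag{13}
$$

*Proof.* Minimize the ridge objective over $x^{(1)}$. The vector $f=A_0x^{(2)}$ then solves
$$
(I+\lambda_jA_0^{-2}+X)f=b_0,\qquad 0\preceq X\preceq9\eta^2\|F^{-1}\|^2I .
$$
For $X=0$ the solution is $Fe_j$. Hence $\|f-Fe_j\|\le\|X\|$, which proves the first claim. Also,
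$$
y_j^{(1)}=-\Big(G_1^\top G_1+\frac{n\lambda_j}{\eta^2R^2}I\Big)^{-1}G_1^\top G_2\,y_j^{(2)},
$$
and this has norm at most $12\|y_j^{(2)}\|\le18$.

Delete the multiple of $I$ in this formula to obtain a matrix $Y^\circ$ with $G_1^\top GY^\circ=0$. Its second block is within $1/2$ of the identity, so $\operatorname{vol}(Y^\circ)\ge2^{-r}$. As $R\to\infty$, $Y-Y^\circ$ tends to zero uniformly over regular $G$. Lemma 6 and uniform continuity of volume on bounded sets give (13). ∎

### 5.3 Proof of Theorem 5

**Upper bound.** Whenever $\gamma\le1$, the bound in Theorem 4(c) is at most $C\ell^3$. Take $N$ slightly larger than this. Then $\gamma\le C\ell^2/\sqrt m\le1$. If $\mu\sqrt m>\ell^{C_0}$, we have $\nu'=0$. If $\mu\sqrt m<\ell^{-C_0}$, we have $\nu'\le2\nu$. Parts (b) and (c) give the result.

**The cost of fitting.** Take $r=1$, $\eta=1/20$ and zero validation data. We may assume $q\le\ell$. After the algorithm finishes, make one further product with its output. If $G$ is regular and (4) holds, then $\operatorname{dist}(y_1,V)\le80\sqrt\epsilon$. By (13), $c_1^{q+1}\le320\sqrt\epsilon$. Hence $q_*\ge c\log(1/\epsilon)$ for small $\epsilon_0$.

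**The cost of selecting.** It remains to treat $\mu\sqrt m<\ell^{-C_0}$. Set
$$
\sigma=(\mu\sqrt m)^{1/8},\quad \Delta_0=\frac{2\pi^2}{\log(1/\sigma)},\quad r=\min\Big\{T,\ 1+\Big\lfloor\frac{\log\beta}{\Delta_0}\Big\rfloor\Big\},\quad \eta=\sigma^2,\quad \delta=\sigma^3\sqrt n .
$$
For large $C_0$ we have $2\le r\le\ell^2$. By (12), $\|F^{-1}\|\le1/\sigma$, so Lemma 7 applies with $\omega\le9\sigma$.

Suppose that an algorithm uses $q\le c\,r\log(1/\sigma)$ products, with $c$ small. We show that it fails with probability greater than $1/3$. This suffices, because $r\log(1/\sigma)$ is of order $\nu\min\{T,\nu\log\beta\}$. We fix the algorithm's random seed and stop it if it exceeds its budget.

*Step 1: a flat curve with one dip.* Let $\tilde G$ be an independent copy of $G$. For a nonnegative vector $t\in\mathbb R^r$, define
$$
\tilde Ax=\frac{c_2\eta}{\sqrt n}\Big(\tilde Gy(x),\ \operatorname{diag}(\sqrt t)\,y(x)^{(2)}\Big),\qquad \tilde b=0 .
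$$
Put $\zeta_j=\|\tilde Gy_j\|^2$ and $Z_{ji}=(y_j^{(2)})_i^2$. Then
$$
L(\lambda_j)=\frac{c_2^2\eta^2}n\big(\zeta_j+(Zt)_j\big).
$$
When both Gaussian matrices are regular, $\zeta_j\le C_2n$ with $C_2=3600$, and $\|Z-I\|_{\infty\to\infty}\le27\sigma$.

For $j=0,1,\dots,r$, with $e_0=0$, let $t^{(j)}$ be the vector
$$
Z^{-1}(3C_2n\mathbf 1-\zeta-\delta e_j) \tag{14}
$$
with its entries rounded down to multiples of $\delta/10$. For regular matrices these entries lie in $[0,4C_2n]$. Thus $t^{(j)}$ belongs to a fixed set $\mathcal T$ with $\log|\mathcal T|\le s:=C\ell^3$.

*Instance $j$* uses $t=t^{(j)}$. For a small constant $c_2$, regularity gives $\tilde H\preceq H$, and therefore $d_e\le2d$. So (3) holds.

For $j\ge1$, the loss at $\lambda_j$ is lower than every other loss by at least
$$
\frac{c_2^2\eta^2\delta}{2n}=\frac{c_2^2\mu}{4\sigma}>16\mu\ge\epsilon .
$$
Instance $j$ thus has margin $\mu$, and its only correct answer is $\lambda_j$. Instance $0$ has no dip and serves only for comparison.

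*Step 2: most candidates remain open.* For each fixed $t\in\mathcal T$, the algorithm is a deterministic query procedure $\mathcal A_t$ on $(G,\tilde G)$. Its products with both matrices span the same space $V$. Condition on $\tilde G$, apply Lemma 6, and take a union bound over $t$. With probability at least $0.99$, both matrices are regular and (13) holds for every $\mathcal A_t$.

Let $\alpha_j=P_{V^\perp}y_j$. Let $p_j$ be its distance to the span of the $\alpha_i$ with $i<j$, and let $p_j'$ be its distance to the span of those with $i>j$. Call $j$ *open* if $p_jp_j'\ge\sigma$.

Gram–Schmidt in the two orders gives
$$
\prod_jp_jp_j'=\operatorname{vol}(P_{V^\perp}Y)^2\ge c_1^{2q}4^{-r-1}.
$$
Each factor is at most $400$. Hence at most $C(q+r)/\log(1/\sigma)\le r/10$ indices are not open.

For an open $j$, the Gram–Schmidt residuals give vectors $a,a'\in V^\perp$ with norms $1/p_j$ and $1/p_j'$ such that
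$$
a^\top y_j=a'^\top y_j=1,\qquad a^\top y_i=0\ \ (i<j),\qquad a'^\top y_i=0\ \ (i>j).
$$
The symmetric matrix $E=-\frac\delta2(aa'^\top+a'a^\top)$ then satisfies
$$
EV=0,\qquad \|E\|\le\sigma^2\sqrt n,\qquad y_i^\top Ey_i=-\delta\,\mathbf 1_{i=j}. \tag{15}
$$
By (14), adding $E$ to $\tilde G^\top\tilde G$ makes the new $t^{(j)}$ equal to the old $t^{(0)}$.

*Step 3: this change is undetectable.* Fix $t$, and condition on a regular $G$ and on the answers received by $\mathcal A_t$. This determines the output, the open indices and their matrices $E$.

By section 5.1, $\tilde G^\top\tilde G$ is a known matrix plus a Wishart matrix $W$ on $V^\perp$. It has $n'\ge n/2$ degrees of freedom and dimension $d'\le d$. Put $n_0=n'-d'-1$, which is of order $n$. We use two facts from [22, section 3.2]:

- The density of $W$ is $p(W)\propto(\det W)^{n_0/2}e^{-\operatorname{tr}W/2}$.
- If $J$ has $k$ orthonormal columns, then $(J^\top W^{-1}J)^{-1}$ is Wishart with $n'-d'+k$ degrees of freedom.

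Let $J$ span the range of $E$, so that $k\le2$. By (6), except with probability $e^{-2s}$,
$$
\|n_0J^\top W^{-1}J-I\|\le C\sqrt{s/n}.
$$
On this event, (15) shows that the nonzero eigenvalues of $W^{-1}E$ are $O(\sigma^2/\sqrt n)$. Thus $W+E\succ0$, and
$$
\begin{aligned}
\log\frac{p(W+E)}{p(W)}&=\frac{n_0}2\log\det(I+W^{-1}E)-\frac12\operatorname{tr}E\\
&\ge\frac12\operatorname{tr}\big((n_0W^{-1}-I)E\big)-C\sigma^4\\
&\ge-C\sqrt s\,\sigma^2-C\sigma^4\ \ge\ -0.01 .
\end{aligned}
$$
For open $j$, the change of variables $W\mapsto W+E$ now gives the conditional inequality
$$
\Pr(t^{(j)}=t)\ge0.99\big(\Pr(t^{(0)}=t)-e^{-2s}\big).
$$

Integrate this over the event that $G$ is regular, $j$ is open and $\mathcal A_t$ does not output $\lambda_j$. Then sum over $t\in\mathcal T$ and average over $j=1,\dots,r$.

On instance $0$, Step 2 shows that with probability $0.99$ at least $0.9r-1\ge0.4r$ indices are open and not output. The exceptional terms sum to at most $e^{-s}\le0.01$. Finally, $\tilde G$ is irregular with probability at most $0.01$.

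For a uniformly random $j$, the probability that instance $j$ is admissible and the algorithm errs is therefore at least
$$
0.99\,(0.99\cdot0.4-0.01)-0.01>1/3 .
$$
This holds for every seed, which completes the proof. ∎

## 6 Extensions of IHS-LCB

### 6.1 Sparse sketches

Gaussian sketches are slow to apply, so we may first compress the data. A CountSketch matrix $S_0$ with $k$ rows satisfies $\mathbb ES_0^\top S_0=I$ and
$$
\mathbb E\|Z^\top(S_0^\top S_0-I)Z\|_F^2\le2\|Z\|_F^4/k
$$
for every fixed $Z$ [23]. Take $k=Cm^3$ and $A'=S_0A$. With probability $0.99$, we have $\|A'\bar H^{-1/2}\|_F^2\le Cd_e$ and $|(A'^\top A'-H)v|_*\le m^{-1/2}|v|$ for all $v$. Compress $\tilde A$ in the same way, and apply the Gaussian sketches to the compressed matrices.

The event $\mathcal E$ keeps its probability after decreasing $c_0$. In Lemma 2, keep $K$ and replace $B$ by $A'\Pi$. Identity (8) gains the term $(\Pi w)^\top(H-A'^\top A')\Pi\hat x$, which is at most $3m^{-1/2}|\Pi w||\Pi x|$. The last term in Proposition 3 changes by at most $9m^{-1/2}|\Pi x|^2$. Theorem 4 therefore holds with success probability $0.95$.

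For ridge penalties, the selection rounds take place in a known subspace of dimension $O(m)$. Above the threshold, under the assumptions of Theorem 5, the total running time is
$$
O\big((\operatorname{nnz}(A)+\operatorname{nnz}(\tilde A))\log(1/\epsilon)\big)+(d+T)\operatorname{poly}(m).
$$
The first term is that of a single solve. The polynomial in the second has not been optimized and is larger than that of IHS-BIN.

### 6.2 Several hyperparameters

Suppose that each of $p$ feature groups has its own penalty, with $T_1$ possible values. Then $T=T_1^p$. Apply Theorem 4(b) with $N=C\log(1/\epsilon)$. If
$$
1\ge\mu\ge C\sqrt{\big(p\log(2T_1)\log(1/\epsilon)+\log m\big)/m},
$$
then $O(\log(1/\epsilon))$ products find and fit a globally $\epsilon$-optimal combination. This count does not depend on $p$. The search in step 2 can still take time exponential in $p$, but it does not access the data.

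### 6.3 Folds and matrix-valued responses

For $K$-fold cross-validation, place the training matrices of the folds on a block diagonal, and do the same for the validation matrices. Stack and normalize the labels. This is an instance of (1) whose effective dimension is the sum over the folds, and one product consists of one product per fold. The same construction handles $K$ responses with a common $\lambda$. Our upper bounds never use $n\ge d$, so they also cover under-determined problems.

## 7 Conclusion

Tuning ridge regression from a sketch of $m$ rows has a threshold at margin $m^{-1/2}$. Above it, global tuning costs a constant number of solves and the regularization path need not be computed. Below it, formula (2) gives the unavoidable extra cost, which reaches the cost of IHS-BIN for the flattest curves.

The analysis assumes exact arithmetic, and we have not tested the method numerically. The hard instances are very ill-conditioned, so the lower bound does not exclude faster methods for well-conditioned data. The behavior inside the polylogarithmic window around the threshold remains open.
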